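\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\rm max}}
\newcommand{\tr}{\operatorname{tr}}

\title{Acyclic Oscillator Networks with a Stationary Density:\\
A Short Proof that No Lyapunov Exponent Is Positive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lin, Shea-Brown and Young proved that an acyclic network of phase
oscillators driven by white noise has no positive Lyapunov exponent with
respect to any stationary measure that has a density. We give a shorter
and more elementary proof under the same hypotheses. A constant rescaling
of the coordinates bounds the exponents in terms of the diagonal of the
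derivative at one finite time, and the entries of this diagonal are
positive functions with Lebesgue mean 1. There is no induction over the
network and there are no Lyapunov bases. An ergodic theorem is needed only
to know that the exponents exist; none is used to bound them.
\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

This paper revisits the main theorem of {\it Reliability of Coupled
Oscillators II} by Lin, Shea-Brown and Young \cite[Theorem 2]{LSY2}. No
familiarity with that work is assumed, and none of its results is used.
The subject is a network of phase oscillators driven by white noise. Such
a network is called {\it reliable} if it forgets its initial state, so
that its eventual response is determined by the stimulus. A positive
Lyapunov exponent is taken as the mark of an {\it unreliable} network. The
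theorem says that unreliability requires feedback: if the connection graph
has no directed cycle and the stationary measure has a density, then all
Lyapunov exponents are $\le 0$ almost everywhere.

Our proof rests on two observations. The first is that the derivative of
the time-$T$ map is a triangular matrix with positive diagonal, and that
the Lebesgue average of its trace equals the number of oscillators,
however large $T$ may be. The second is that exponents do not depend on
the units in which the individual phases are measured, while for fixed $T$
a change of units makes the off-diagonal entries as small as we like. By
changing units first and letting $T\to\infty$ afterwards, we never have to
follow a perturbation as it travels down the network.

Sect.~1 fixes the setting. The theorem is proved in Sects.~2.1 and 2.2. As
in \cite{LSY2}, the stationary measure need not be ergodic, and its
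density need not be bounded, positive or continuous. Sect.~2.3 applies the
same rescaling to networks of modules joined by an acyclic graph. Sect.~3
compares the proof with the earlier arguments.

The closest earlier work is \cite{LSY2} and its companion \cite{LSY1}; the
journal version is \cite{LSY}, and our references follow the numbering of
the preprints. From \cite[Sect.~2.2]{LSY1} we take the idea of exploiting
the fact that the derivative of a circle diffeomorphism has mean 1. Our
other ingredients are classical. Bounding an exponent by a finite-time
average goes back to Furstenberg and Kesten \cite{FKe}. The rescaling is
the textbook device for finding a matrix norm close to the spectral radius
\cite[Lemma 5.6.10]{HJ}, known for linear differential equations as the
$\beta$-transformation \cite{Adr}. It is also well known that the diagonal
blocks of a stationary block-triangular product determine its top
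exponent; see \cite{FKi,Hen,GMO} and the recent account \cite{Ras}. We do
not use that result. What we contribute is the way these ingredients are
put together.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setting and Lyapunov exponents}

\subsection{Driven phase oscillator networks}

Let $S^1={\mathbb R}/{\mathbb Z}$ and $\T^N=(S^1)^N$. The phases
$\theta=(\theta_1,\dots,\theta_N)\in\T^N$ obey
\begin{equation}
d\theta_i=\Big(\nu_i+z(\theta_i)\sum_{j\ne i}a_{ji}\,g(\theta_j)\Big)dt
+\eps_i\,z(\theta_i)\,dW_{k(i)},\qquad i=1,\dots,N.
\label{model}
\end{equation}
The frequencies $\nu_i$, couplings $a_{ji}$ and amplitudes $\eps_i$ are
real constants, any of which may vanish. The stimuli $W_1,\dots,W_q$ are
independent standard Brownian motions. Oscillator $i$ receives stimulus
$k(i)$, so several oscillators may share one. In \cite{LSY2}, $g\ge0$ is a
smooth bump function and $z(\theta)=\frac1{2\pi}(1-\cos2\pi\theta)$; here
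$g$ and $z$ may be any smooth functions on $S^1$.

We read (\ref{model}) as an It\^o equation and abbreviate it to
\begin{equation}
d\theta=b(\theta)\,dt+\sum_{k=1}^q s_k(\theta)\,dW_k .
\label{sde}
\end{equation}
The Stratonovich reading adds a smooth function of $\theta_i$ alone to the
$i$th component of $b$. This affects nothing below.

\subsection{The stochastic flow and its exponents}

Let $(\Omega,P)$ be the space of $q$-dimensional Brownian paths, with
shift $(\sigma_t\omega)(s)=\omega(t+s)-\omega(t)$. The symbol $\E$ denotes
integration over $\omega$ only, and $dx$ is Lebesgue measure on $\T^N$.
Matrices carry the norm $\|A\|=(\sum_{i,j}A_{ij}^2)^{1/2}$, which
satisfies $\|AB\|\le\|A\|\,\|B\|$ and $|Av|\le\|A\|\,|v|$. We write
$\log^+=\max(\log,0)$.

We use the standard existence theorem for stochastic flows with smooth
coefficients \cite[Chapter 4]{Kun}. The solutions $F_{t;\omega}(x)$ of
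(\ref{sde}) with $\theta(0)=x$ can be chosen so that, for a.e.\ $\omega$,
every $F_{t;\omega}$ is a diffeomorphism of $\T^N$, and both
$F_{t;\omega}(x)$ and its derivative
$$
J_t(\omega,x)=DF_{t;\omega}(x)
$$
are continuous in $(t,x)$. For $s,t\ge0$ one has
$F_{s+t;\omega}=F_{s;\sigma_t\omega}\circ F_{t;\omega}$ almost surely, and
$J_t$ solves the linearized equation
\begin{equation}
dJ=Db(\theta)\,J\,dt+\sum_k Ds_k(\theta)\,J\,dW_k,\qquad J_0=I.
\label{linearized}
\end{equation}

A probability measure $\mu$ on $\T^N$ is {\it stationary} if, for every
$t$, $F_{t;\omega}(x)$ has law $\mu$ under $Q=P\times\mu$. In that case
the map $\Phi(\omega,x)=(\sigma_1\omega,F_{1;\omega}(x))$ preserves $Q$,
because $\sigma_1\omega$ has law $P$ and is independent of
$F_{1;\omega}(x)$. For integers $m,n\ge0$ the chain rule reads
\begin{equation}
J_{m+n}=(J_n\circ\Phi^m)\,J_m\qquad Q\mbox{-a.e.}
\label{chain}
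\end{equation}

The {\it Lyapunov exponent} of a vector $v\ne0$ is
\begin{equation}
\lambda_\omega(x,v)=\lim_{t\to\infty}\frac1t\log|J_t(\omega,x)v| .
\label{exponent}
\end{equation}
By the multiplicative ergodic theorem for stochastic flows \cite{Arn}, at
$Q$-a.e.\ $(\omega,x)$ this limit exists for all $v\ne0$. As in
\cite{LSY2}, this is background to the definition. Our proof does not
appeal to it: we bound the limit wherever it exists, outside one null set.

We record the usual rough bound on the derivative.

\begin{lemma}
\label{rough}
There is a constant $C$ such that $\E\log^+\|J_t(\cdot,x)\|\le Ct$ for all
$x\in\T^N$ and $t\ge1$.
\end{lemma}

\noindent{\bf Proof:} Let $c=\max_{\T^N}(2\|Db\|+\sum_k\|Ds_k\|^2)$. By
(\ref{linearized}) and It\^o's formula, the drift of $\|J_t\|^2$ is at
most $c\|J_t\|^2$. Hence $Y_t=e^{-ct}\|J_t\|^2$ is a nonnegative local
supermartingale, and $\E Y_t\le Y_0=N$. Since $2\log^+\|J_t\|\le ct+Y_t$,
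we may take $C=(c+N)/2$. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Acyclic networks}

\subsection{The trace of the derivative}

The {\it connection graph} has an edge $j\to i$ whenever $j\ne i$ and
$a_{ji}\ne0$. The network is {\it acyclic} if this graph has no directed
cycle. We then number the oscillators so that $j\to i$ implies $j<i$. With
this numbering,
\begin{equation}
\mbox{the $i$th components of $b,s_1,\dots,s_q$ depend only on }
\theta_1,\dots,\theta_i .
\label{triangular}
\end{equation}

\begin{lemma}
\label{trace}
Assume {\rm (\ref{triangular})}. For a.e.\ $\omega$ and all $t\ge0$, the
matrices $J_t(\omega,x)$ are lower triangular with positive diagonal, and
$$
\int_{\T^N}\tr J_t(\omega,x)\,dx=N .
$$
\end{lemma}

\noindent{\bf Proof:} The first $i$ equations form a closed system. By
uniqueness of solutions, the $i$th component of $F_{t;\omega}(x)$ depends
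only on $x_1,\dots,x_i$, so $J_t$ is lower triangular. Since $J_t$ is
invertible, its diagonal entries never vanish. They are continuous in $t$
and equal 1 at $t=0$, so they are positive.

Now freeze all coordinates but $x_i$. The $i$th component of
$F_{t;\omega}$ becomes a map of the circle, homotopic to the identity
through the flow. It has degree 1, that is,
$\int_{S^1}(J_t)_{ii}\,dx_i=1$. Integrate over the other coordinates and
sum over $i$. \hfill$\square$

\subsection{Non-positivity of Lyapunov exponents}

We can now prove the theorem of Lin, Shea-Brown and Young.

\begin{theorem}
\label{main}
Suppose the network {\rm (\ref{model})} is acyclic, and let $\mu$ be a
stationary measure with a density $\rho$ on $\T^N$. Then for a.e.\
$\omega$ and $\mu$-a.e.\ $x$, all the exponents $\lambda_\omega(x,v)$,
$v\ne0$, are $\le0$.
\end{theorem}

\noindent{\bf Proof:} Put
$\Lambda=\liminf_{n\to\infty}\frac1n\log^+\|J_n\|$, with $n$ running
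through the integers. Then $\Lambda\ge0$, and every exponent at
$(\omega,x)$ is at most $\Lambda(\omega,x)$. It suffices to show that
$\int\Lambda\,dQ=0$. Fix an integer $T\ge1$, and let $\Delta_T$ be the
diagonal part of $J_T$.

\medskip
\noindent{\it Step 1: Removing the off-diagonal entries.} For
$0<\delta\le1$, let $S={\rm diag}(\delta,\delta^2,\dots,\delta^N)$ and
$$
\|A\|_\delta=\|SAS^{-1}\|=\Big(\sum_{i,j}\delta^{2(i-j)}A_{ij}^2\Big)^{1/2}.
$$
This norm is submultiplicative and equivalent to $\|\cdot\|$. Therefore,
by (\ref{chain}),
$$
\Lambda\ \le\ \liminf_{n\to\infty}\frac1{nT}\log^+\|J_{nT}\|_\delta
\ \le\ \liminf_{n\to\infty}\frac1{nT}\sum_{m=0}^{n-1}
\log^+\|J_T\circ\Phi^{mT}\|_\delta .
$$
All terms of the sum have the same integral, since $\Phi$ preserves $Q$.
Fatou's lemma gives
$$
\int\Lambda\,dQ\ \le\ \frac1T\int\log^+\|J_T\|_\delta\,dQ .
$$
Because $J_T$ is lower triangular, $\|J_T\|_\delta$ decreases from
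$\|J_T\|$ to $\|\Delta_T\|$ as $\delta$ decreases from 1 to 0. By Lemma
\ref{rough} and dominated convergence,
\begin{equation}
\int\Lambda\,dQ\ \le\ \frac1T\int\log^+\|\Delta_T\|\,dQ .
\label{key}
\end{equation}

\medskip
\noindent{\it Step 2: Averaging the diagonal.} The right side of
(\ref{key}) equals $\int u_T\,\rho\,dx$, where
$$
u_T(x)=\frac1T\,\E\log^+\|\Delta_T(\cdot,x)\| .
$$
Lemma \ref{rough} gives $0\le u_T\le C$. The diagonal being positive, we
also have $\log^+\|\Delta_T\|\le\|\Delta_T\|\le\tr J_T$, so Lemma
\ref{trace} gives $\int u_T\,dx\le N/T$. For $R>0$, use the second bound
on $\{\rho\le R\}$ and the first on $\{\rho>R\}$:
$$
\int\Lambda\,dQ\ \le\ \frac{RN}{T}+C\,\mu\{\rho>R\} .
$$
Let $T\to\infty$ and then $R\to\infty$. \hfill$\square$

\bigskip
\noindent{\bf Remarks on the hypotheses:} The form of (\ref{model})
entered only through (\ref{triangular}). The proof therefore applies to
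any smooth equation (\ref{sde}) on $\T^N$ satisfying (\ref{triangular}),
with any stationary measure that has a density.

The density was used only in Step 2, and it cannot be dispensed with. Take
$z$ and $g$ as in \cite{LSY2}, a point $p$ with $g(p)>0$, and two
oscillators with $\eps_1=\eps_2=a_{21}=\nu_1=0$, $\nu_2=1$ and
$a_{12}=-2\pi/g(p)$. On the invariant circle $\theta_1=p$ we have
$\dot\theta_2=\cos2\pi\theta_2$. The point mass at $(p,\frac34)$ is
stationary, and its exponent in the $\theta_2$-direction is $2\pi$.

\subsection{Networks of modules}

The argument of \cite{LSY2} also serves there to locate the source of
unreliability in networks with feedback. We check that Step 1 serves this
purpose too. Nothing in this subsection is needed for Theorem \ref{main}.

Suppose the oscillators are partitioned into {\it modules}
$M_1,\dots,M_r$, such that every edge between different modules goes from
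a lower to a higher index. Numbering the oscillators module by module
makes $J_n$ block lower triangular. Let $J^{(1)}_n,\dots,J^{(r)}_n$ be its
diagonal blocks.

Here we do use an ergodic theorem, in the following form \cite{FKe,Kin}.
If matrix-valued functions $A_n$ satisfy the relation (\ref{chain}) and
$\log^+\|A_1\|\in L^1(Q)$, then $\frac1n\log\|A_n\|$ converges a.e.\ in
$[-\infty,\infty)$, and $\frac1n\log^+\|A_n\|$ converges in $L^1(Q)$ to
the positive part of the limit. Denote the limits for $J_n$ and
$J_n^{(\ell)}$ by $\lmax$ and $\lmax^{(\ell)}$. The next statement is the
part of \cite[Proposition 3.5]{LSY2} that concerns the largest exponent;
compare \cite{FKi,GMO}.

\begin{proposition}
\label{modules}
For a network partitioned as above and any stationary measure $\mu$, we
have $\lmax=\max_\ell\lmax^{(\ell)}$ at $Q$-a.e.\ point.
\end{proposition}

\noindent{\bf Proof:} Let $\Delta_n$ now be the block-diagonal part of
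$J_n$. It satisfies (\ref{chain}), and its growth rate is
$\kappa=\max_\ell\lmax^{(\ell)}$. Since $\|\Delta_n\|\le\|J_n\|$, we have
$\kappa\le\lmax$. Fix an integer $K\ge0$, and repeat Step 1 for
$e^{Kn}J_n$, taking $S_{ii}=\delta^\ell$ for $i\in M_\ell$. This gives
$$
\int(\lmax+K)^+\,dQ\ \le\ \frac1T\int\log^+\|e^{KT}\Delta_T\|\,dQ .
$$
As $T\to\infty$, the right side tends to $\int(\kappa+K)^+dQ<\infty$.
Hence $(\lmax+K)^+=(\kappa+K)^+$ a.e. Let $K\to\infty$. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with earlier arguments}

We know of three other routes to Theorem \ref{main}. The first is the
published proof, and the other two can be assembled from results on matrix
products. Like ours, all three start from the stochastic flow, an
integrability bound for its derivative, and the triangular structure.

\medskip
\noindent{\it A. Skew products and Lyapunov bases.} In \cite{LSY2} the
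flow is written as a tower of skew products with circle fibers, and the
proof is by induction up the tower. At each level, the fiber exponent is
bounded by Jensen's inequality. The Oseledets filtration is then used to
extend the fiber direction to a Lyapunov basis. Finally, the other basis
vectors are compared with their projections to the level below, using the
fact that angles in a Lyapunov basis do not decay exponentially. Step 1
replaces the induction, the filtration, the bases and the angle estimate
by Fatou's lemma and dominated convergence. Step 2 treats all the fibers
at once.

\medskip
\noindent{\it B. Triangular products.} One can show that each diagonal
entry of $J_n$ has growth rate $\le0$, and then quote the theorem on
triangular products \cite{FKi,Hen,GMO}. The work then lies in the proof of
that theorem. Two proofs are presented in \cite{Ras}. One combines
Lyapunov regularity of the diagonal blocks with variation of constants and
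an induction over the entries. The other expands the product according to
the times at which off-diagonal factors occur, and controls those factors
by the Borel--Cantelli lemma. In both, diagonal products over intermediate
time intervals have to be estimated along an orbit. Inequality (\ref{key})
involves the single interval $[0,T]$, and only in the mean.

\medskip
\noindent{\it C. Spectral radii.} For an arbitrary integrable matrix
cocycle, the top exponent equals the upper growth rate of the spectral
radius almost everywhere \cite{Mor}. Together with Lemma \ref{trace} and
the Borel--Cantelli lemma, this also yields Theorem \ref{main}. That
formula is, however, considerably deeper than the theorem at hand.

\section*{Conclusions}
\addcontentsline{toc}{section}{Conclusions}

For the smooth, white-noise-driven networks (\ref{model}), we have shown:

\begin{enumerate}
\item {\it If the network is acyclic and the stationary measure has a
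density, then the non-positivity of the Lyapunov exponents follows from a
constant rescaling of coordinates and the identity $\int\tr J_T\,dx=N$.}
This is Theorem 2 of \cite{LSY2}, with no added hypothesis.

\item {\it If the network consists of modules joined by an acyclic graph,
then for any stationary measure the same rescaling, together with the
subadditive ergodic theorem, identifies the largest exponent of the
network with the largest exponent of its diagonal blocks.}
\end{enumerate}

\noindent Stationarity is essential to Step 1, so our argument does not
address the separate statement in \cite{LSY2} about undriven networks
without an invariant measure. Nor does it decide when the largest exponent
of an acyclic network is strictly negative.

\begin{thebibliography}{99}

\bibitem{Adr} L.~Ya. Adrianova. {\it Introduction to Linear Systems of
Differential Equations}. Transl. Math. Monogr. 146, Amer. Math. Soc.,
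1995.

\bibitem{Arn} L.~Arnold. {\it Random Dynamical Systems}. Springer, 1998.

\bibitem{FKe} H.~Furstenberg and H.~Kesten. Products of random matrices.
{\it Ann. Math. Statist.}, 31:457--469, 1960.

\bibitem{FKi} H.~Furstenberg and Y.~Kifer. Random matrix products and
measures on projective spaces. {\it Israel J. Math.}, 46:12--32, 1983.

\bibitem{GMO} L.~Gerencs\'er, G.~Michaletzky, and Z.~Orlovits. Stability
of block-triangular stationary random matrices. {\it Systems Control
Lett.}, 57:620--625, 2008.

\bibitem{Hen} H.~Hennion. Loi des grands nombres et perturbations pour des
produits r\'eductibles de matrices al\'eatoires ind\'ependantes. {\it Z.
Wahrsch. Verw. Gebiete}, 67:265--278, 1984.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. {\it Matrix Analysis}.
Cambridge University Press, 1985.

\bibitem{Kin} J.~F.~C. Kingman. The ergodic theory of subadditive
stochastic processes. {\it J. Roy. Statist. Soc. Ser. B}, 30:499--510,
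1968.

\bibitem{Kun} H.~Kunita. {\it Stochastic Flows and Stochastic Differential
Equations}. Cambridge University Press, 1990.

\bibitem{LSY1} K.~K. Lin, E.~Shea-Brown, and L.-S. Young. Reliability of
coupled oscillators I: Two-oscillator systems. arXiv:0708.3061, 2007.

\bibitem{LSY2} K.~K. Lin, E.~Shea-Brown, and L.-S. Young. Reliability of
coupled oscillators II: Larger networks. arXiv:0708.3063, 2007.

\bibitem{LSY} K.~K. Lin, E.~Shea-Brown, and L.-S. Young. Reliability of
coupled oscillators. {\it J. Nonlinear Sci.}, 19:497--545, 2009.

\bibitem{Mor} I.~D. Morris. The generalised Berger--Wang formula and the
spectral radius of linear cocycles. {\it J. Funct. Anal.}, 262:811--824,
2012.

\bibitem{Ras} R.~Rastegar. Lyapunov exponents for sparsely coupled linear
cocycles. arXiv:2602.08147, 2026.

\end{thebibliography}

\end{document}
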